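# Nash Welfare Lotteries under Two-Sided Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a many-to-one market of workers and firms with additive valuations, finding a matching that maximizes the product of all utilities (the *Nash product*) is NP-hard, even when every firm has capacity 2. We ask how strongly an efficient *lottery* can favor this objective. For a fixed rational $t>0$, the $t$-Nash lottery draws each matching with probability proportional to the $t$-th power of its Nash product. For capacities at most 2, we find a sharp threshold: the lottery can be approximately sampled in polynomial time if $t\le2$, and doing so is NP-hard if $t>2$. If, in addition, each firm's positive valuations lie within a factor $R>1$ of each other, the threshold is exactly $\log 4/\log\frac{2R}{R+1}$. For arbitrary capacities, we give a polynomial-time approximate sampler for $t\le\log_2(2+\sqrt2)\approx1.77$ and prove NP-hardness for $t\ge1.9$. The same bounds hold for estimating the normalizing constant. The algorithms rest on showing that a polynomial recording the workers whom a firm does *not* hire is Lorentzian.

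## 1 Introduction

A market that assigns workers to firms must weigh the interests of both sides. Jain and Vaish (2024) proposed doing so through *Nash social welfare*, the geometric mean of the utilities of all workers and firms. They showed that maximizing it is NP-hard already for capacity 2 and valuations in $\{0,1,2\}$. Later work found a constant-factor approximation and ruled out an approximation scheme unless P = NP (Gokhale et al., 2025).

Even an optimal matching may have to treat identical workers differently. The usual remedy is a lottery, and Nash welfare suggests a particular one: draw a matching with probability proportional to the $t$-th power of its Nash product. This lottery treats identical agents identically and is unaffected when an agent rescales its valuations. It is the exponential mechanism (McSherry and Talwar, 2007) with the logarithm of the Nash product as its score.

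As $t\to0$, the lottery becomes uniform over the matchings that give everyone positive utility. As $t\to\infty$, it concentrates on the Nash optimal matchings. This leads to our question: *how large can $t$ be before the lottery becomes intractable?*

### 1.1 Summary of Contributions

A small example predicts the answer for capacity 2. Two firms share two workers, whom both value at $0$ and $R$. Each firm also has two outside candidates of value $1$, and all four seats must be filled. If one firm hires both of its outside candidates, the product of the firms' utilities is $2R$. If each hires one, the product is $R+1$.

Now link many such pairs of firms through their outside candidates. The second arrangement can be realized in four ways per link, so the first dominates a long chain exactly when $(2R)^t>4(R+1)^t$. The chain then transmits a truth value, which makes the lottery hard. Our main result is that, for capacity 2, this is the only obstruction.

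Say that an instance has *spread* at most $R$ if each firm's positive valuations lie within a factor $R$ of each other. Put
$$t^*(R):=\frac{\log4}{\log\frac{2R}{R+1}}\quad(R>1),\qquad t_0:=\log_2(2+\sqrt2)\approx1.77.$$

| Capacities | Spread | Exponent | Complexity | Ref. |
|---|---|---|---|---|
| $2$ | $\le R$ | $t>t^*(R)$ | NP-hard | Thm. 1 |
| $2$ | — | $t>2$ | NP-hard | Thm. 1 |
| $\le3$ | — | $t\ge1.96$ | NP-hard | Thm. 2 |
| $\le32$ | — | $t\ge1.9$ | NP-hard | Thm. 2 |
| $\le2$ | $\le R$ | $t\le t^*(R)$ | Poly time | Thm. 3 |
| $\le2$ | — | $t\le2$ | Poly time | Thm. 3 |
| — | — | $t\le t_0$ | Poly time | Thm. 4 |

**Table 1:** *Complexity of approximately sampling the $t$-Nash lottery and of estimating its normalizing constant. A dash means no restriction.*

**Hardness Results.** Section 3 turns the example into a reduction (Theorem 1). A second construction shows that capacity 3 already causes hardness below exponent 2 (Theorem 2).

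**Sampling Algorithms.** Section 4 matches Theorem 1, including at the threshold itself (Theorem 3). For capacity 2 and valuations in $\{0,1,2\}$, the threshold is therefore $t^*(2)\approx4.82$. Theorem 4 handles all instances for $t\le t_0$, including one-sided fair division with or without capacities.

**Exact Optimization.** For capacity 2, the same threshold governs the task of finding a Nash optimal matching when the optimal matchings are promised to carry most of the lottery's probability (Corollary 1).

### 1.2 Related Work

Work on two-sided Nash welfare has concentrated on optimization. Gokhale et al. (2025) give a $1.33$-approximation that allows subadditive firms, and Desai et al. (2026) study Nash welfare among stable matchings. Our results concern a different task and do not improve worst-case approximation ratios.

Two special cases of our problem reduce to the permanent, and hence to the algorithm of Jerrum, Sinclair and Vigoda (2004). One is unit capacities. The other is $t=1$ without capacities, where the link between Nash products and permanents is due to Anari et al. (2017). Huang and Kannan (2012) study the exponential mechanism for utilitarian welfare. We know of no earlier computational threshold for the Nash lottery.

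We use two lines of work on approximate counting. Cai, Liu and Lu (2019) prove hardness for the ordered phases of the six-vertex model. Two mirrored copies of one of our gadgets form a six-vertex constraint in their hard region, and Lemma 1 is a direct version of that hardness result for our setting. On the algorithmic side, we use Lorentzian polynomials (Brändén and Huh, 2020) and the recent method for counting common bases of two matroids (OpenAI, 2026a; see also Chen and Liu, 2026). Passing to complementary sets is the idea behind dually Lorentzian polynomials (Ross, Süss and Wannerer, 2023). Our contributions are the gadgets and the inequalities that bring powers of additive utilities within reach of this method.

## 2 Preliminaries

**Problem instance.** We use the model of Jain and Vaish (2024). There is a set $W$ of $m$ workers and a set $F$ of $n$ firms. Firm $f$ has capacity $c_f\in\{1,\dots,m\}$. Worker $w$ values $f$ at $v_{w,f}$, and $f$ values $w$ at $v_{f,w}$. These are nonnegative integers written in binary, and $v_f(X):=\sum_{w\in X}v_{f,w}$. A worker and a firm are *adjacent* if at least one values the other positively. The *degree* of an agent is its number of neighbors.

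**Matchings.** A matching $\mu$ assigns each worker to at most one firm, within capacities. An unmatched worker has utility 0. The *Nash product* is
$$\Pi(\mu):=\prod_{f\in F}v_f(\mu(f))\prod_{w\in W}v_{w,\mu(w)}.$$
A matching is *positive* if $\Pi(\mu)>0$, and *Nash optimal* if it maximizes $\Pi$.

A positive matching can be found in polynomial time if one exists. Give each firm $c_f$ seats, open to the workers who value it positively, and reserve one seat for a worker whom the firm also values positively. Then find a bipartite matching that covers all workers and all reserved seats. We consider only instances that have a positive matching.

**Nash lotteries.** Throughout, $t>0$ and $R>1$ are fixed rationals. The *$t$-Nash lottery* selects $\mu$ with probability $\Pi(\mu)^t/Z_t$, where $Z_t:=\sum_\mu\Pi(\mu)^t$. Given $\varepsilon\in(0,1)$, we consider two tasks:

- output a matching whose distribution is within total variation distance $\varepsilon$ of the lottery;
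- estimate $Z_t$ within a factor $1\pm\varepsilon$, with probability at least $3/4$.

The lottery is *tractable* on a class of instances if both tasks can be done in randomized time polynomial in the input size and $1/\varepsilon$. It is *NP-hard* if a polynomial-time algorithm for either task, with $\varepsilon=1/4$, implies NP = RP.

**Lorentzian polynomials.** A set $J$ of integer vectors is *M-convex* if, whenever $\alpha,\beta\in J$ and $\alpha_i>\beta_i$, some $j$ has $\alpha_j<\beta_j$ and $\alpha-e_i+e_j\in J$. The integer vectors with a fixed total, and with lower and upper bounds on their sums over the members of a laminar family, form an M-convex set (Murota, 2003).

A homogeneous polynomial of degree $d$ with nonnegative coefficients is *Lorentzian* if its support is M-convex and the Hessian of each partial derivative of order $d-2$ has at most one positive eigenvalue. We use the following results of Brändén and Huh (2020, Sections 2 and 3).

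- **(L1)** The property is preserved by products, derivatives in nonnegative directions, substitution of nonnegative linear forms, and taking the multiaffine part.
- **(L2)** If a variable $y$ has degree at most $c$, the property is preserved by *polarization*. This replaces $y^k$ by the average of the $\binom ck$ products of $k$ distinct variables among new variables $y_1,\dots,y_c$.
- **(L3)** If $J\subseteq\mathbb Z_{\ge0}^n$ is M-convex, then $\sum_{\alpha\in J}\prod_i y_i^{\alpha_i}/\alpha_i!$ is Lorentzian.

We write $x^S:=\prod_{e\in S}x_e$. Given $N$ disjoint pairs, a *transversal* contains exactly one element of each pair.

**Proposition 1 (Adapted from OpenAI, 2026a).** *Let $\Phi\ge0$ be a function on the $N$-element subsets of a union of $N\ge2$ disjoint pairs, such that $\sum_S\Phi(S)x^S$ is Lorentzian. Suppose that $\Phi$ can be evaluated to any number of significant bits in polynomial time. Suppose also that we are given a transversal $S_0$ with $\Phi(S_0)>0$ and an integer $b$ with $\max\Phi\le2^b\Phi(S_0)$. Then, in time polynomial in $N$, $b$ and $1/\varepsilon$, we can sample a transversal proportionally to $\Phi$ within total variation distance $\varepsilon$. We can also estimate the total weight of the transversals within a factor $1\pm\varepsilon$, with probability at least $3/4$.*

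The main theorem of that paper is stated for matroids. We claim no novelty for this weighted form, but prove it in Appendix B for completeness.

## 3 Hardness Results

**Theorem 1 (NP-hardness for capacity two).** *If $t>t^*(R)$, the $t$-Nash lottery is NP-hard on instances with spread at most $R$ in which every firm has capacity 2. This holds even when firms have degree 4, and workers have degree 2 and valuations in $\{0,1\}$. For integer $R$, all valuations can be taken in $\{0,1,R\}$.*

Since $t^*(R)\to2$ as $R\to\infty$, this gives hardness for every $t>2$. Larger capacities cause hardness earlier.

**Theorem 2 (NP-hardness below exponent two).** *The $t$-Nash lottery is NP-hard for $t\ge1.96$ with capacities at most 3, and for $t\ge1.9$ with capacities at most 32.*

Both proofs use one reduction. A *gadget* consists of firms, internal workers, and four *terminal* workers $1,2,3,4$. Its total capacity is the number of internal workers plus two. Each terminal values one firm of the gadget at 1 and the others at 0.

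For two terminals $i,j$, consider the ways to fill all seats with the internal workers and $i,j$, where each terminal goes to the firm it values. Let $\gamma_{ij}$ be the sum, over these ways, of the $t$-th power of the product of the utilities of the firms and internal workers. The gadget is *cohesive* if
$$\gamma_{13}=\gamma_{23},\qquad\gamma_{14}=\gamma_{24},\qquad\gamma_{12}\gamma_{34}>4\gamma_{13}\gamma_{14}.$$

**Lemma 1.** *Fix a cohesive gadget. The $t$-Nash lottery is NP-hard on instances built from copies of it and from firms of capacity 2 that value four workers at 1.*

*Proof.* We reduce from POSITIVE 2-IN-4-SAT, which is NP-complete by the theorem of Schaefer (1978). The input has $r$ clauses, each with four variable occurrences. We must make exactly two occurrences true in every clause. All unspecified valuations below are zero.

*Construction.* A *chain* consists of gadget copies $G_1,\dots,G_{2L}$. The copies $G_{2i-1}$ and $G_{2i}$ share their terminals 3 and 4, and the copies $G_{2i}$ and $G_{2i+1}$ share their terminals 1 and 2. In both cases, terminals with equal labels are identified. Terminals 1 and 2 of $G_1$ are the *left ends*, and those of $G_{2L}$ are the *right ends*.

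Create one chain for each occurrence. Arrange the chains of each variable in a cycle, identifying the first right end of each chain with the first left end of the next. For each clause $K$, create firms $f_K$ and $f'_K$ of capacity 2. For each of its four chains, attach the second left end to $f_K$ and the second right end to $f'_K$, with value 1 in both directions.

*Chain weights.* Every gadget or clause firm has two seats for terminals and is attached to four terminals. Every terminal is shared by two such units. Thus the number of workers equals the total capacity, and in a positive matching every gadget takes exactly two terminals.

If $G_1$ takes both left ends, the gadgets alternately take $\{1,2\}$ and $\{3,4\}$. The chain then has total weight $(\gamma_{12}\gamma_{34})^L$. If $G_1$ takes neither left end, the chain takes both right ends and has the same weight. Call these two patterns *aligned*.

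Otherwise, every gadget takes one of $\{1,2\}$ and one of $\{3,4\}$, and the chain takes one end on each side. There are two choices at each of its $2L-1$ interfaces. Each of these four patterns therefore has weight $2^{2L-1}(\gamma_{13}\gamma_{14})^L$.

*Correctness.* Suppose all chains are aligned. The shared ends force the chains of a variable to take the same side. Call the variable true if they take their right ends. Then $f_K$ receives one worker for each true occurrence in $K$, and $f'_K$ receives one for each false occurrence. Both firms are exactly full if and only if $K$ is satisfied. Hence each satisfying assignment contributes
$$A:=4^{tr}(\gamma_{12}\gamma_{34})^{4rL}$$
to $Z_t$, and this accounts for all positive matchings with every chain aligned.

Let $\rho:=4\gamma_{13}\gamma_{14}/(\gamma_{12}\gamma_{34})<1$. Each chain has six patterns, so all other matchings contribute at most $6^{4r}\rho^LA$. Choose $L=O(r)$ so that this is at most $A/10$.

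If the instance has no positive matching, the formula is unsatisfiable, and we can detect this case. In general, $Z_t\ge A$ for satisfiable formulas and $Z_t\le A/10$ for unsatisfiable ones, so an estimate of $Z_t$ decides satisfiability. For a satisfiable formula, a sampler reveals a satisfying assignment with probability at least $10/11-1/4>1/2$. Either algorithm gives NP ⊆ BPP, and hence NP = RP. ∎

*Proof of Theorem 1.* Write $R=p/q$ in lowest terms. Take one firm of capacity 2 that values the four terminals at $q,q,0,p$. The two required equalities hold, and
$$\frac{\gamma_{12}\gamma_{34}}{\gamma_{13}\gamma_{14}}=\frac{(2q)^tp^t}{q^t(p+q)^t}=\Big(\frac{2R}{R+1}\Big)^t>4.$$
Apply Lemma 1. Its construction has the stated degrees and valuations. ∎

*Proof of Theorem 2.* Fix $k\ge2$. Take a firm $e$ of capacity $k+1$, a firm $f$ of capacity 2, and internal workers $z_1,\dots,z_k,h$. Terminals 1 and 2 are attached to $e$, and terminals 3 and 4 to $f$. For positive integers $H$ and $Y$, the valuations are as follows.

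- Firm $e$ values terminals 1 and 2 at 1, each $z_i$ at 0, and $h$ at $H$.
- Firm $f$ values terminal 3 at 0, terminal 4 at $H$, and every internal worker at 1.
- Each $z_i$ values both firms at 1. Worker $h$ values $e$ at 1 and $f$ at $Y$.

Splitting according to which firm receives $h$ gives
$$\gamma_{12}=2^t\Big[\tbinom k2(H+2)^t+k(2Y)^t\Big],\qquad\gamma_{34}=H^{2t},$$
$$\gamma_{13}=\gamma_{23}=k(H+1)^t+Y^t,\qquad\gamma_{14}=\gamma_{24}=(H+1)^t\gamma_{13}.$$
Put $s:=2^t$, $\kappa:=1-1/k$, $\theta:=1-\kappa/s$ and $Y:=\lceil(k\theta)^{1/t}H\rceil$. As $H\to\infty$,
$$\frac{\gamma_{12}\gamma_{34}}{\gamma_{13}\gamma_{14}}\longrightarrow\frac{s(\kappa/2+s\theta)}{(1+\theta)^2}=\frac{s^3}{2(2s-\kappa)}.$$
So some constant $H$ makes the gadget cohesive whenever $s^3-16s+8>8/k$.

The left side of this inequality increases for $s\ge3$. If $t\ge1.96$, then $s>3.89$ and the left side exceeds $4.6$, so $k=2$ works. If $t\ge1.9$, then $s>3.732$ and the left side exceeds $0.26$, so $k=31$ works. Apply Lemma 1. ∎

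## 4 Sampling Algorithms

We now show that Theorem 1 is tight, and give an algorithm for all capacities. Neither result restricts the workers' valuations or the degrees.

**Theorem 3 (Algorithm for capacity two).** *Suppose that all capacities are at most 2. The $t$-Nash lottery is tractable if $t\le2$. On instances with spread at most $R$, it is tractable if $t\le t^*(R)$.*

**Theorem 4 (Algorithm for arbitrary capacities).** *The $t$-Nash lottery is tractable on all instances if $t\le t_0=\log_2(2+\sqrt2)$.*

To use Proposition 1, one might describe a firm with two filled seats by $\sum_{|X|=2}v_f(X)^tx^X$. This can fail to be Lorentzian for every $t>1$. Take one worker of value 0, many of value 1, and one of very large value. Merging the workers of value 1 and rescaling gives, in the limit, the Hessian
$$\begin{pmatrix}0&1&1\\1&2^t&1\\1&1&0\end{pmatrix}.$$
Its trace is positive and its determinant $2-2^t$ is negative, so it has two positive eigenvalues.

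We instead record the workers whom the firm does not hire. Let $\phi_f(X):=v_f(X)^t$ if $|X|\le c_f$, and $\phi_f(X):=0$ otherwise. The *rejection polynomial* of $f$ is
$$p_f(x,y):=\sum_{X\subseteq W}\phi_f(X)\,x^{W\setminus X}\,\frac{y^{|X|}}{|X|!}.$$

**Lemma 2.** *The $t$-Nash lottery is tractable on instances in which every rejection polynomial is Lorentzian.*

*Proof.* For each worker $w$ and firm $f$, create a pair $\{x_{wf},x'_{wf}\}$, meaning "not hired" and "hired". For each seat $j\le c_f$ of firm $f$, create a pair $\{y_{fj},y'_{fj}\}$, meaning "occupied" and "vacant". There are $N=nm+\sum_fc_f$ pairs. Multiply the following polynomials, which have disjoint sets of variables.

- For each firm $f$, take $p_f$ in the variables $x_{wf}$, with $y$ polarized into the variables $y_{fj}$.
- For each worker $w$, take $\sum_fv_{w,f}^t\,x'_{wf}$.
- Take $\sum_\alpha\prod_f(y'_f)^{\alpha_f}/\alpha_f!$, over integers $0\le\alpha_f\le c_f$ with $\sum_f\alpha_f=\sum_fc_f-m$. Polarize each $y'_f$ into the variables $y'_{fj}$.

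By (L1)–(L3), the product is a multiaffine Lorentzian polynomial of degree $N$. Let $\Phi$ give its coefficients. Each is a product of explicit factors, and the nonzero ones have logarithms of polynomially bounded magnitude.

A transversal of positive weight is exactly a positive matching $\mu$ together with a choice of $k_f:=|\mu(f)|$ occupied seats at each firm. Its weight is
$$\Pi(\mu)^t\prod_f\frac{(c_f-k_f)!}{c_f!}\cdot\frac{k_f!}{c_f!}.$$
Summing over the $\prod_f\binom{c_f}{k_f}$ choices of seats gives $\Pi(\mu)^t/\prod_fc_f!$. (Complementary factorials are used in this way in OpenAI, 2026b.) Any positive matching supplies $S_0$, so Proposition 1 performs both tasks. ∎

It remains to decide when $p_f$ is Lorentzian. Let $W^+$ be the set of workers whom $f$ values positively. The support of $p_f$ consists of the vectors of total $m$ whose $x$-part lies in $\{0,1\}^W$, has sum at least $m-c_f$, and has sum at most $|W^+|-1$ on $W^+$. These bounds are laminar, so the support is M-convex.

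Every nonzero derivative of order $m-2$ is obtained by differentiating in $x_w$ for all $w$ outside some set $T$ with $|T|\ge2$, and $|T|-2$ times in $y$. Let index $0$ stand for $y$. For distinct $i,j\in T$, the Hessian has entries
$$M_{00}=\phi_f(T),\quad M_{0i}=\phi_f(T\setminus\{i\}),\quad M_{ij}=\phi_f(T\setminus\{i,j\}),\quad M_{ii}=0.\tag{1}$$
For both theorems, it suffices to show that $M$ has at most one positive eigenvalue.

*Proof of Theorem 3.* If $|T|>c_f+2$, then $M=0$. If $|T|=2$, the quadratic form vanishes on the hyperplane $y=0$, so the claim holds.

In the remaining cases, $M$ is nonnegative with zero diagonal. Its eigenvalues sum to zero. By the Perron–Frobenius theorem, the largest and smallest eigenvalues have a nonnegative sum. This settles the case $c_f=1$ and $|T|=3$, where at most three rows are nonzero.

Now let $c_f=2$. If $|T|=4$, discard row and column $0$, which are zero. If $|T|=3$, treat index $0$ as a worker of value zero. Either way, we have four values $a_1,\dots,a_4$, and $M_{ij}=(a_k+a_l)^t$ whenever $\{i,j,k,l\}=\{1,2,3,4\}$.

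If this $4\times4$ matrix had two positive eigenvalues, the facts above would make the other two negative, and the determinant positive. Put $A=\sqrt{M_{14}M_{23}}$, $B=\sqrt{M_{12}M_{34}}$ and $C=\sqrt{M_{13}M_{24}}$. Expanding gives the classical identity
$$\det M=-(A+B+C)(B+C-A)(A+C-B)(A+B-C).$$
By symmetry, it is enough to prove $A\le B+C$. This reads $P^{t/2}\le Q^{t/2}+S^{t/2}$, where
$$P=(a_1+a_4)(a_2+a_3),\quad Q=(a_1+a_2)(a_3+a_4),\quad S=(a_1+a_3)(a_2+a_4).$$
We have
$$Q+S-P=2(a_1a_4+a_2a_3)\ge0.\tag{2}$$
For $t\le2$, the claim follows from the subadditivity of $x^{t/2}$.

Suppose $2<t\le t^*(R)$, and scale the positive values into $[1,R]$. We may assume $P>0$. If $a_1a_4=a_2a_3=0$, then $\{Q,S\}=\{0,P\}$ and we are done. Otherwise, say $a_2,a_3\ge1$, so that $2a_2a_3\ge a_2+a_3$. The right side of (2) is then at least $P/R$:

- If $a_1a_4=0$, this follows from $a_1+a_4\le R$.
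- If $a_1,a_4\ge1$, the right side is at least $(a_1+a_4)+(a_2+a_3)$. This is at least $P/R$, because both summands are at most $2R$.

Thus $Q+S\ge(1+1/R)P$. By convexity,
$$Q^{t/2}+S^{t/2}\ge2\Big(\frac{R+1}{2R}\Big)^{t/2}P^{t/2}\ge P^{t/2}.\qquad∎$$

For arbitrary capacities, the matrices in (1) have unbounded size. We control them with two scalar inequalities, proved in Appendix A.

**Lemma 3.** *Let $\psi(p):=1-(1-p)^{t_0}$ on $[0,1]$. Then:*

1. *$\psi(pq)\le\psi(p)\psi(q)$ for all $p,q\in[0,1]$;*
2. *$\sum_i\psi(p_i)^2\le1$ whenever $p_i\ge0$ and $\sum_ip_i=1$.*

*Proof of Theorem 4.* We may ignore the capacity in (1). Indeed, the capacity does nothing if $|T|\le c_f$. It lowers $M_{00}$ to zero if $|T|=c_f+1$, erases row and column $0$ if $|T|=c_f+2$, and erases the whole matrix otherwise. None of these operations increases the number of positive eigenvalues.

If $v_f(T)=0$, then $M=0$. Otherwise, scale the values $a_i$ of the workers in $T$ to sum to 1. By continuity, we may assume $0<a_i<1$ for all $i$. Since $M_{00}=1$, taking a Schur complement reduces the claim to showing that $(M_{0i}M_{0j}-M_{ij})_{i,j\in T}$ is positive semidefinite.

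Divide row and column $i$ by $M_{0i}=(1-a_i)^t$, and put $b_i:=a_i/(1-a_i)$. The resulting matrix $K$ has unit diagonal. For $i\ne j$,
$$0\le K_{ij}=1-(1-b_ib_j)^t\le\psi(b_ib_j),$$
where we used $b_ib_j\le1$ and $t\le t_0$.

Let worker 1 have the largest value. For $i\ne1$, put $p_i:=a_i/(1-a_1)$ and $q_i:=\psi(p_i)$. The $p_i$ sum to 1. Moreover, $b_i\le p_i$ because $a_i\le a_1$, and $b_1b_i=p_ia_1/(1-a_i)\le p_i$. By Lemma 3(1), for distinct $i,j\ne1$,
$$0\le K_{1i}\le q_i,\qquad0\le K_{ij}\le\psi(p_ip_j)\le q_iq_j.$$

Take a second Schur complement, $K'_{ij}:=K_{ij}-K_{1i}K_{1j}$ for $i,j\ne1$. It satisfies $K'_{ii}\ge1-q_i^2$ and $|K'_{ij}|\le q_iq_j$ for $i\ne j$. Hence every real vector $u$ satisfies
$$u^\top K'u\ \ge\ \sum_iu_i^2-\Big(\sum_iq_i|u_i|\Big)^2\ \ge\ 0,$$
by Cauchy–Schwarz and Lemma 3(2). Thus $K'$, and therefore $K$, is positive semidefinite. ∎

The constant $t_0$ is the exact limit of this argument. For capacity 3 and values $(H,1,1)$, as $H\to\infty$ we have $\det K\to1-2(1-2^{-t})^2$, which is negative for $t>t_0$.

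Finally, we return to the problem of maximizing Nash welfare.

**Corollary 1 (Finding a dominant optimum).** *Suppose that the Nash optimal matchings are promised to have total probability at least $\delta$ in the $t$-Nash lottery. Under the hypotheses of Theorem 3 or Theorem 4, one of them can be found with probability at least $3/4$, in time polynomial in the input size and $1/\delta$. For capacity 2, spread at most $R$ and $t>t^*(R)$, this is impossible even for $\delta=9/10$, unless NP = RP.*

*Proof.* For the algorithm, draw $O(1/\delta)$ samples with $\varepsilon=\delta/2$ and return the best.

For hardness, consider the instance of Theorem 1 for a satisfiable formula. Each pair $G_{2i-1},G_{2i}$ contributes $2pq$ to the Nash product in an aligned chain, and $q(p+q)<2pq$ otherwise. All other factors are the same in every positive matching. So the Nash optimal matchings are exactly the positive matchings with every chain aligned. They have total probability at least $10/11$, and each reveals a satisfying assignment. ∎

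## 5 Concluding Remarks

For capacities at most 2, we have determined exactly which powers of the Nash product admit efficient approximate sampling, assuming NP ≠ RP. The answer is sharp for every bound on the spread of the valuations.

For arbitrary capacities, our results leave the range $t_0<t<1.9$ unresolved. Rejection polynomials need not be Lorentzian there, so an algorithm would need a further idea. It would also be interesting to locate the threshold for symmetric valuations and for markets without capacity constraints. Our reductions use asymmetric valuations and require every seat to be filled.

# Appendix

## A Proof of Lemma 3

For $0<p<1$, let $E(p):=p\psi'(p)/\psi(p)$. Then
$$\frac1{E(p)}=\int_0^1\Big(\frac{1-up}{1-p}\Big)^{t_0-1}du,$$
so $E$ is nonincreasing. For fixed $q\in(0,1]$, the derivative of $\log(\psi(pq)/\psi(p))$ with respect to $\log p$ is $E(pq)-E(p)\ge0$. Comparing with $p=1$ proves part 1. The cases $p=0$ and $q=0$ are trivial.

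For part 2, note that $\psi(1/2)=1/\sqrt2$ and $E(1/2)=t_0(\sqrt2-1)>1/2$. Hence $\psi(p)^2/p$ is nondecreasing on $(0,1/2]$ and equals 1 at $p=1/2$. This proves the claim if every $p_i\le1/2$.

Otherwise, one entry is $1-p$ with $p<1/2$, and we may assume $p>0$. By the same monotonicity, the other entries together contribute at most $\psi(p)^2$. With $A:=p^{t_0}$ and $B:=(1-p)^{t_0}$, we have
$$\psi(p)^2+\psi(1-p)^2-1=(1-A-B)^2-2AB.$$
Since $A+B\le1$, it suffices to show that $1-A-B\le\sqrt{2AB}$. Substituting $p=e^{-u}/(2\cosh u)$ with $u\ge0$ turns this into
$$(2\cosh u)^{t_0}-2\cosh(t_0u)\le\sqrt2.$$
Equality holds at $u=0$. With $x=e^{-2u}$, the derivative of the left side is
$$t_0e^{t_0u}\big[(1+x)^{t_0-1}(1-x)+x^{t_0}-1\big].$$
As a function of the exponent $t_0$, the bracket is convex and vanishes at 1 and 2. It is therefore nonpositive at $t_0\in(1,2)$. ∎

## B Proof of Proposition 1

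Inequalities (3) and the recursion in Lemma 4 follow OpenAI (2026a). The use of weighted defects and annealing goes back to Jerrum, Sinclair and Vigoda (2004).

### B.1 Smoothing and the Markov chain

Let $p$ be the generating polynomial of $\Phi$. The multiaffine part of $p(x+y\mathbf1)$ is $p+y\sum_e\partial_ep$. Substitute $y=\eta\sum_ex_e$ and take the multiaffine part again. By (L1), the weights
$$(T_\eta\Phi)(S):=(1+\eta N)\Phi(S)+\eta\sum_{S':\,|S'\setminus S|=1}\Phi(S')$$
also have a Lorentzian generating polynomial. In particular, $T_\eta^N\Phi$ is everywhere positive and tends to $\Phi$ as $\eta\to0$.

Write pair $i$ as $\{i_0,i_1\}$, and let $\Omega_0$ be the set of transversals. For $i\ne j$, the *defect class* $\Omega_{ij}$ consists of the sets with pair $i$ empty, pair $j$ full, and one element in each other pair. For the analysis, normalize $\Phi(\Omega_0)=1$ and put $r_{ij}:=\Phi(\Omega_{ij})$. We assume $r_{ij}>0$, which Section B.3 will ensure. For distinct $i,j,k$,
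$$r_{ij}r_{ji}\le\tfrac14,\qquad r_{ik}r_{kj}\le r_{ij}.\tag{3}$$

To see this, identify the two variables of each pair, and extract the linear coefficient in every pair not named in the inequality. For the first inequality, we obtain the Lorentzian quadratic $r_{ji}x_i^2+x_ix_j+r_{ij}x_j^2$, whose Hessian has nonpositive determinant. For the second, differentiate the resulting cubic in $x_j$. In the order $i,k,j$, its Hessian is
$$\begin{pmatrix}2r_{ki}&1&2r_{kj}\\1&2r_{ik}&2r_{ij}\\2r_{kj}&2r_{ij}&0\end{pmatrix}.$$
It has exactly one positive eigenvalue, so its determinant $8(r_{kj}r_{ij}-r_{ki}r_{ij}^2-r_{ik}r_{kj}^2)$ is nonnegative. This proves (3).

Call multipliers $\omega_{ij}$ *good* if $1/4\le\omega_{ij}r_{ij}\le4$. Given good multipliers, let $\nu:=\Phi$ on $\Omega_0$ and $\nu:=\omega_{ij}\Phi$ on $\Omega_{ij}$. The total mass $\Lambda$ of $\nu$ is at most $4N^2$. Under $\pi:=\nu/\Lambda$, the set $\Omega_0$ and every defect class each have probability at least $1/(16N^2)$.

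The chain $P$ removes a uniformly random element of the current set. If the remaining set $B$ has a full pair, the move is undone. Otherwise, it adds $e\notin B$ with probability proportional to $\nu(B+e)$. This chain is reversible with respect to $\pi$. For a function $g$, put
$$D:=\sum_B\min_{a\in\mathbb R}\sum_{e\notin B}\nu(B+e)\big(g(B+e)-a\big)^2=N\Lambda\,\langle g,(I-P)g\rangle_\pi,$$
where $B$ ranges over the $(N-1)$-sets without a full pair. Taking $a=0$ gives $D\le N\Lambda\langle g,g\rangle_\pi$, so $P$ has no negative eigenvalues.

### B.2 Convergence

**Lemma 4.** *Suppose the multipliers are good and $0\le g\le1$. Let $\bar g$ and $V$ be the $\Phi$-weighted mean and variance of $g$ on $\Omega_0$, and let $\bar g_{ij}$ be its mean on $\Omega_{ij}$. Then*
$$V\le N\sqrt{2D},\qquad(\bar g-\bar g_{ij})^2\le8ND.$$

*Proof.* By smoothing and continuity, keeping each $\omega_{ij}r_{ij}$ fixed, we may assume that $\Phi$ is everywhere positive.

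Fix a pair $i$. Let $\sigma$ contain one element from each of some other pairs, and call the remaining pairs other than $i$ *free*. The *slots* of $\sigma$ are $i_0$, $i_1$, and the partners of the elements of $\sigma$. Put $\omega(e):=1$ on pair $i$, and $\omega(e):=\omega_{ij}$ on pair $j\ne i$.

Let $B$ range over the extensions of $\sigma$ by one element from each free pair, and let $D_\sigma$ be their contribution to $D$. For a slot $e$, define
$$z_\sigma(e):=\sum_B\Phi(B+e),\qquad G_\sigma(e):=\sum_B\Phi(B+e)\,g(B+e).$$
For a free pair $j$, let $C^j_\sigma$ be the matrix on the slots with zero diagonal and other entries $\sum_{B'}\Phi(B'+e+e')$. Here $B'$ extends $\sigma$ by one element from each free pair except $j$. Finally, put
$$K_\sigma(u):=\sum_e\frac{u_e^2z_\sigma(e)}{\omega(e)}-\sum_{j\text{ free}}\frac{u^\top C_\sigma^ju}{\omega_{ij}}.$$
We claim that if $u\cdot z_\sigma=0$, then $K_\sigma(u)\ge0$ and
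$$(u\cdot G_\sigma)^2\le K_\sigma(u)\,D_\sigma.\tag{4}$$

We use induction on the number of free pairs. If there are none, subtracting a constant from $g$ leaves $u\cdot G_\sigma$ unchanged, and (4) is Cauchy–Schwarz.

Otherwise, take a free pair $j$ and let $\sigma_a:=\sigma+j_a$ for $a=0,1$. Each $\sigma_a$ has one new slot, and $d:=z_{\sigma_0}(j_1)=z_{\sigma_1}(j_0)>0$. Summing over the old slots, put
$$X:=\sum_eu_ez_{\sigma_0}(e)=-\sum_eu_ez_{\sigma_1}(e).$$
Extend $u$ to $u^0$ and $u^1$ by giving the new slot the values $-X/d$ and $X/d$, respectively. Then $u^a\cdot z_{\sigma_a}=0$.

On the old slots, the entries of $z$, $G$ and $C^k$ (for free $k\ne j$) at $\sigma_0$ and $\sigma_1$ add up to those at $\sigma$. Entries involving the new slot agree at $\sigma_0$ and $\sigma_1$, since they sum over the same sets. Consequently,
$$u\cdot G_\sigma=\sum_au^a\cdot G_{\sigma_a},\qquad\sum_aK_{\sigma_a}(u^a)=K_\sigma(u)+\frac{u^\top C^j_\sigma u+2X^2/d}{\omega_{ij}}.$$
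Also $D_\sigma=D_{\sigma_0}+D_{\sigma_1}$. By induction and Cauchy–Schwarz, it suffices to show that the last numerator is nonpositive.

Differentiate the generating polynomial in the elements of $\sigma$. For each free $k\ne j$, apply $\partial_{k_0}+\partial_{k_1}$ and set both variables to zero. The resulting Lorentzian quadratic has a Hessian $A$ with zero diagonal. Its block on the slots is $C^j_\sigma$, while $A(e,j_a)=z_{\sigma_a}(e)$ and $A(j_0,j_1)=d$. Put
$$v:=\mathbf1_{j_0}+\mathbf1_{j_1},\qquad u':=u+(X/d)(\mathbf1_{j_0}-\mathbf1_{j_1}).$$
Then $v^\top Av=2d>0$ and $v^\top Au'=0$. Since $A$ has at most one positive eigenvalue, $0\ge u'^\top Au'=u^\top C^j_\sigma u+2X^2/d$. This proves (4).

*The variance.* Reveal the pairs of a random transversal in order. For a choice $\sigma$ on pairs $1,\dots,i-1$, write $z_a:=z_\sigma(i_a)$ and $z:=z_0+z_1$. Let $u$ equal $(1/z_0,-1/z_1)$ on pair $i$ and zero on the other slots. The law of total variance gives $V=\sum_{i,\sigma}V_\sigma$, where
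$$V_\sigma:=\frac{z_0z_1}{z}(u\cdot G_\sigma)^2\le z.$$
By (4), $V_\sigma^2\le zV_\sigma\le\kappa_\sigma D_\sigma$, where
$$\kappa_\sigma:=z+\sum_{j>i}\frac{2C_\sigma^j(i_0,i_1)}{\omega_{ij}}.$$
For fixed $i$, goodness and (3) give $\sum_\sigma\kappa_\sigma=1+\sum_{j>i}2r_{ji}/\omega_{ij}\le2N$. Moreover, $\sum_{i,\sigma}D_\sigma=D$. Cauchy–Schwarz now yields $V\le\sqrt{2N^2D}$.

*The means.* Take $\sigma_a=\{j_a\}$ and $p_a:=z_{\sigma_a}(i_0)+z_{\sigma_a}(i_1)$, so that $p_0+p_1=1$. Let $u^a$ equal 1 on pair $i$ and $-p_a/r_{ij}$ on the third slot. Then $u^a\cdot z_{\sigma_a}=0$ and $\sum_au^a\cdot G_{\sigma_a}=\bar g-\bar g_{ij}$. By (3),
$$K_{\sigma_a}(u^a)\le p_a+\frac{p_a^2}{r_{ij}\omega_{ij}}+\sum_{k\ne i,j}\frac{2p_ar_{kj}}{r_{ij}\omega_{ik}}\le8Np_a.$$
Inequality (4) and Cauchy–Schwarz finish the proof. ∎

Call a distribution *regular* if its density with respect to $\pi$ is at most $16N^2$ and is constant on each defect class.

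**Lemma 5.** *With good multipliers and a regular starting distribution, the chain is within total variation distance $\delta$ of $\pi$ after $\mathrm{poly}(N,1/\delta)$ steps.*

*Proof.* For an event $E$, let $g:=P^k\mathbf1_E$. The spectrum of $P$ lies in $[0,1]$, where $x^{2k}(1-x)\le1/(2k)$. Hence $D\le2N^3/k$. Every regular distribution $\rho$ satisfies
$$|\mathbb E_\rho g-\bar g|\le16N^2\sqrt V+\max_{i\ne j}|\bar g_{ij}-\bar g|.$$
By Lemma 4, this is at most $\delta/2$ for some $k=\mathrm{poly}(N,1/\delta)$ independent of $E$. Apply the bound to the starting distribution and to $\pi$, which is itself regular. ∎

### B.3 The algorithm

First replace $\Phi$ by $T_\eta\Phi$, with $\eta=\varepsilon2^{-b-N}/(20N^2)$. This increases the total weight of the transversals by a fraction of at most $\varepsilon/10$. Rescale so that $\Phi(S_0)=1$. For a polynomially bounded $b'$, all weights are now at most $2^{b'}$, and every set one exchange away from $S_0$ has weight at least $2^{-b'}$. Each defect class contains exactly one such set.

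Let $\Phi_\lambda(S):=\lambda^{|S\setminus S_0|}\Phi(S)$. Its generating polynomial is Lorentzian by (L1). For a tolerance $\delta\le1/10$, start at $\lambda_0:=\delta\,4^{-N-b'}$. Increase $\lambda$ to 1 in polynomially many stages, by a factor of at most $1+1/(2N)$ each time. Between stages, every weight grows by a factor in $[1,2]$.

**Initial stage.** At $\lambda_0$, the transversals other than $S_0$ have total weight at most $\delta$. The weight of each defect class is within a factor $1+\delta$ of the weight of its unique neighbor of $S_0$. Thus $S_0$ is a sample with error at most $\delta$, and every $r_{ij}$ is known within a factor 2.

**Advancing a sample.** Estimates of the $r_{ij}$ within a factor 2 give good multipliers for the next stage. The transversal distribution of the current stage is then regular for the next stage. Run the next chain in blocks of the length given by Lemma 5, until a block ends in $\Omega_0$. If this has not happened after $k:=\lceil16N^2\ln(1/\delta)\rceil$ blocks, return $S_0$.

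The distribution $\pi$ conditioned on being outside $\Omega_0$ is also regular. So, from an exact input sample, the successive block outcomes can be coupled with independent draws from $\pi$, with error at most $\delta$ per block. The output is within $(k+1)\delta$ of the new transversal distribution. A Markov kernel does not amplify an input error, so the errors add over the stages.

**Estimation.** Independent samples at any stage are obtained by running the earlier stages afresh with the stored multipliers. One further block gives approximate draws from $\pi$. Their class frequencies estimate $\pi(\Omega_{ij})/\pi(\Omega_0)=\omega_{ij}r_{ij}$ within a factor 2, which supplies the next multipliers.

The ratio of consecutive transversal totals is the mean of $(\lambda_{\ell+1}/\lambda_\ell)^{|S\setminus S_0|}\in[1,2]$ under the transversal distribution at stage $\ell$. Multiplying estimates of these ratios estimates the final total. By Hoeffding's inequality, polynomially many samples make all the estimates sufficiently accurate, except with probability $\varepsilon/10$.

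The number of blocks used is polynomial in $N$, $b$, $1/\varepsilon$ and $\log(1/\delta)$. An inverse-polynomial $\delta$ therefore makes the total coupling error at most $\varepsilon/10$. Evaluating weights to polynomially many bits makes the total error in simulating the transitions equally small. Finally, if the sampled transversal has original weight zero, return $S_0$ instead. This cannot increase the distance to the target distribution. ∎
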